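# Sharp stepsize conditions for norm-free alternating algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Wang proved that the alternating CQ algorithm for the split equality problem in Hilbert spaces converges weakly under a stepsize rule that uses no operator norms, provided its parameters satisfy $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$. We determine how far this hypothesis can be weakened. A nonincreasing positive sequence gives weak convergence to a solution on all consistent problems if and only if $\rho_n\to0$ and $\sum\rho_n=\infty$. A positive sequence does so in every order of its terms if and only if it satisfies these two conditions and $\sum(\rho_n^*)^2/n<\infty$, where $\{\rho_n^*\}$ is its nonincreasing rearrangement. In both cases the residual is $o((\rho_0+\dots+\rho_n)^{-1/2})$. For their relaxed algorithm, which treats level sets of convex functions with subdifferentials bounded on bounded sets, the exact order-independent condition is $\sum\rho_n=\infty$ and $\sum\rho_n^3<\infty$. The necessity of the two summability conditions is shown by infinite-dimensional examples with unbounded iterates.

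**MSC:** 47J25; 47J20; 65J15; 90C25

**Keywords:** Split equality problem; Alternating CQ algorithm; Variable stepsize; Nonincreasing rearrangement

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. In the split feasibility problem of Censor and Elfving [7], one seeks a point of $C$ that a given bounded linear operator maps into $Q$. The standard method for it is Byrne's CQ algorithm [5]. Moudafi [15] extended this model to the split equality problem (SEP):

$$\text{find } x\in C,\ y\in Q \quad\text{with}\quad Ax=By, \tag{1}$$

where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators into a third Hilbert space. The problem is called consistent if its solution set $S$ is nonempty. We write $L=\max\{\|A\|^2,\|B\|^2\}$.

The simultaneous CQ algorithm [6] updates $x$ and $y$ from the same residual $Ax_n-By_n$. Stepsizes for it that avoid $\|A\|$ and $\|B\|$ were given in [10, 17]. Wang's rule [17] divides a prescribed number $\rho_n>0$ by the size of the current gradient and assumes

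$$\sum_{n=0}^\infty\rho_n=\infty,\qquad \sum_{n=0}^\infty\rho_n^2<\infty. \tag{2}$$

The alternating CQ algorithm [15] uses the new value of $x$ at once:

$$\begin{cases}x_{n+1}=P_C\bigl(x_n-\tau_nA^*(Ax_n-By_n)\bigr),\\ y_{n+1}=P_Q\bigl(y_n+\tau_nB^*(Ax_{n+1}-By_n)\bigr).\end{cases} \tag{3}$$

Moudafi proved weak convergence for nondecreasing stepsizes in a compact subinterval of $(0,1/L)$. Yu and Wang [18] removed the need to know $L$ by fixing $\delta>0$ and taking

$$\tau_n=\frac{\rho_n}{\max\{\|A^*(Ax_n-By_n)\|,\ \|B^*(Ax_n-By_n)\|,\ \delta\}}. \tag{4}$$

Their main result [18, Theorem 3.2] states that, under (2), the iterates converge weakly to a solution of any consistent SEP. They obtained the same conclusion for two related algorithms.

Condition (2) forces $\rho_0+\dots+\rho_n=o(\sqrt n)$, and this makes the method slow (Remark 3.4). So one may ask: which condition on $\{\rho_n\}$ does the algorithm really need? Since (2) does not depend on the order of the terms, we look for the weakest sufficient condition with the same property, and we also treat nonincreasing sequences. We obtain the following answers, in which "works" means that the iterates converge weakly to a solution on every consistent problem.

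- A nonincreasing sequence works in (3)–(4) if and only if
$$\rho_n\to0,\qquad \sum_{n=0}^\infty\rho_n=\infty. \tag{5}$$
- Every rearrangement of a positive sequence works in (3)–(4) if and only if (5) holds and the nonincreasing rearrangement $\rho_1^*\ge\rho_2^*\ge\cdots$ satisfies
$$\sum_{n=1}^\infty\frac{(\rho_n^*)^2}{n}<\infty. \tag{6}$$
- Every rearrangement works in the relaxed algorithm of [18], under the assumptions on level sets recalled in Section 4, if and only if
$$\sum_{n=0}^\infty\rho_n=\infty,\qquad \sum_{n=0}^\infty\rho_n^3<\infty. \tag{7}$$

For example, every nonsummable sequence with $\rho_n=O((\log n)^{-\alpha})$, $\alpha>1/2$, works in (3)–(4), whereas some rearrangement of $(\log(n+2))^{-1/2}$ produces unbounded iterates. Our convergence theorem for (3)–(4) also gives a rate, and it covers inconsistent problems whose least residual is attained.

We now describe the closest earlier work. The quadratic correction of the distance used in Section 3 comes from Moudafi [15], whose analysis follows that of alternating proximal minimization in [1]. In finite dimensions, constant stepsizes at most $1/L$ are covered by Chen, Li, Liu and Ye [9]. Weighting the descent inequality by the elapsed time is a standard device; see [3, Theorem 3.1] for alternating proximal mappings. Other authors obtain faster rates, adaptivity or strong convergence by adding inertia, multipliers or an anchor [8, 12, 13]. We leave the algorithms of [18] unchanged.

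Our counterexamples use a curve of unit vectors with a rapidly decaying height. This idea is due to Hundal [11], and Bauschke and Tung [3] simplified it by using a curve with translation-invariant inner products. Their iterates converge weakly but not strongly. Bolte and Pauwels [4] gave a nonconvergent alternating minimization sequence for a general smooth convex function. Here the coupling is that of (1), the stepsizes tend to zero, and the iterates go to infinity.

## 2 Preliminaries

All Hilbert spaces are real, and products carry the usual product inner product. The set of weak cluster points of $\{z_n\}$ is denoted by $\omega_w(z_n)$. For a positive sequence $\{\rho_n\}_{n\ge0}$ we put $T_n=\rho_0+\dots+\rho_n$. If $\rho_n\to0$, then $\rho_1^*\ge\rho_2^*\ge\cdots$ are its terms in nonincreasing order, counted with multiplicity.

**Lemma 2.1** ([2]) *We have $u=P_Cx$ if and only if $u\in C$ and $\langle x-u,w-u\rangle\le0$ for all $w\in C$. In particular, $\langle x-P_Cx,x-w\rangle\ge\|x-P_Cx\|^2$ for $w\in C$.*

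**Lemma 2.2** (see [18, Lemma 2.9]) *Let $a_n,b_n,\gamma_n\ge0$ satisfy $a_{n+1}\le(1+\gamma_n)a_n-b_n$ and $\sum\gamma_n<\infty$. Then $\{a_n\}$ converges and $\sum b_n<\infty$.*

The next lemma is Opial's argument [16] for a quadratic form.

**Lemma 2.3** *Let $\Phi$ be a continuous quadratic form on a Hilbert space, and let $Z$ be a set such that $\Phi(z'-z'')\ne0$ for distinct $z',z''\in Z$. Suppose that $\{z_n\}$ is bounded, $\omega_w(z_n)\subseteq Z$, and $\lim\Phi(z_n-z)$ exists for each $z\in Z$. Then $\{z_n\}$ converges weakly to a point of $Z$.*

*Proof* Let $z',z''\in\omega_w(z_n)$. The function $z\mapsto\Phi(z-z')-\Phi(z-z'')$ is continuous and affine, and it has a limit along $\{z_n\}$. It therefore has the same value at $z'$ and $z''$. This gives $\Phi(z'-z'')=0$, so $z'=z''$. □

**Lemma 2.4** *If a positive null sequence satisfies (6), then $\sum\rho_n^3/T_n<\infty$.*

*Proof* For $t>0$ the set $J_t=\{n:\rho_n>t\}$ is finite. Since $T_n\ge\sum_{k\in J_t,\,k\le n}\rho_k$, comparison with an integral gives

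$$\sum_{n\in J_t}\frac{\rho_n}{\rho_1^*+T_n}\le\int_0^{|J_t|\rho_1^*}\frac{ds}{\rho_1^*+s}=\log(1+|J_t|)\le\sum_{i:\ \rho_i^*>t}\frac1i .$$

Multiplying by $2t$ and integrating over $t>0$, we obtain $\sum\rho_n^3/(\rho_1^*+T_n)\le\sum(\rho_i^*)^2/i$. Finally, $\rho_1^*+T_n\le(1+\rho_1^*/\rho_0)T_n$. □

**Lemma 2.5** *Let $t_n\in[0,1]$, $K\ge0$ and $\zeta_n>0$. If $e_0=0$, $e_{n+1}\le(1-t_n)e_n+Kt_n\zeta_n$ and $\zeta_{n+1}\ge(1-t_n/2)\zeta_n$, then $e_n\le2K\zeta_n$ for all $n$.*

*Proof* By induction, $e_{n+1}\le2K(1-t_n/2)\zeta_n\le2K\zeta_{n+1}$. □

## 3 The alternating iterative algorithm

In this section the SEP need not be consistent. Let $m$ be the infimum of $\|Ax-By\|$ over $C\times Q$, and let $S_0$ be the set where it is attained. For a consistent problem, $m=0$ and $S_0=S$. In Sections 3 and 4 we write

$$z_n=(x_n,y_n),\quad r_n=Ax_n-By_n,\quad s_n=Ax_{n+1}-By_n,\quad d_n=\|z_{n+1}-z_n\|,$$

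and $K$ denotes positive constants independent of $n$.

**Algorithm 3.1** ([18, Algorithm 3.1]) Fix $\delta>0$, a positive sequence $\{\rho_n\}$ and $z_0\in H_1\times H_2$. For $n\ge0$, compute $\tau_n$ from (4) and $z_{n+1}$ from (3).

**Theorem 3.2** *Let $S_0\neq\emptyset$ and let $\{z_n\}$ be generated by Algorithm 3.1. Assume that*

$$\sum_{n=0}^\infty\rho_n=\infty,\qquad \limsup_{n\to\infty}L\rho_n<2\delta, \tag{8}$$

*and that some real sequence $\{b_n\}$ satisfies*

$$\sum_{n=0}^\infty|b_{n+1}-b_n|+\sum_{n=0}^\infty\frac{\rho_n(\rho_n-b_n)^2}{T_n}<\infty. \tag{9}$$

*Then $\{z_n\}$ converges weakly to a point of $S_0$, and $\|r_n\|^2-m^2=o(1/T_n)$.*

*Proof* The case $L=0$ is trivial, so let $L>0$. Choose $\theta\in(0,1)$ with $\limsup L\rho_n/\delta<2-\theta$. Below, $n\ge1$ is so large that $L\tau_n\le2-\theta$. Put

$$g_n=\|r_n\|^2-m^2\ge0,\qquad t_n=\sum_{k<n}\tau_k.$$

Fix $z^*=(x^*,y^*)\in S_0$ and set

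$$E_n=\|z_n-z^*\|^2,\quad u_n=A(x_n-x^*),\quad v_n=B(y_n-y^*),\quad U_n=\|u_n\|^2 .$$

*Step 1: descent.* Since $x_n\in C$, Lemma 2.1 gives $\tau_n\langle r_n,A(x_{n+1}-x_n)\rangle\le-\|x_{n+1}-x_n\|^2$. Hence

$$\|s_n\|^2\le\|r_n\|^2-(2/\tau_n-L)\|x_{n+1}-x_n\|^2.$$

In the same way, $\|r_{n+1}\|^2\le\|s_n\|^2-(2/\tau_n-L)\|y_{n+1}-y_n\|^2$. Therefore

$$g_{n+1}\le g_n-\theta d_n^2/\tau_n. \tag{10}$$

In particular, the denominators $D_n\ge\delta$ in (4) are bounded. Thus $\tau_n/\rho_n$ and $t_n/T_n$ lie between positive constants, and $t_n\to\infty$.

By (10), $\sum d_n^2/\tau_n<\infty$. The Cauchy–Schwarz inequality gives $\|z_n-z_N\|^2\le t_n\sum_{k\ge N}d_k^2/\tau_k$ for $n\ge N$. Consequently

$$E_n=o(t_n). \tag{11}$$

*Step 2: the stepsizes.* The vector $r^*=Ax^*-By^*$ is the element of least norm of the convex set $A(C)-B(Q)$. So it does not depend on $z^*$, and $\|r_n-r^*\|^2\le g_n$. Put

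$$D_*=\max\{\|A^*r^*\|,\|B^*r^*\|,\delta\},\qquad \beta_n=b_n/D_*,\qquad e_n=\rho_n-b_n.$$

We have $|D_n-D_*|\le\sqrt L\,\|r_n-r^*\|\le K(\sqrt{g_{n+1}}+d_n)$. As $\{\rho_n\}$ is bounded, it follows that

$$|\tau_n-\beta_n|\le K\bigl(|e_n|+\sqrt{g_{n+1}}+d_n\bigr). \tag{12}$$

By (9), $\beta_n$ tends to a limit $\beta$. The Abel–Dini theorem gives $\sum\rho_n/T_n=\infty$, so by (9) a subsequence of $\{e_n\}$ tends to zero. Hence $L\beta<2-\theta$.

*Step 3: two inequalities.* Apply Lemma 2.1 to the two projections in (3), with the points $x^*$ and $y^*$. Since $r_n=s_n-(u_{n+1}-u_n)$ and $u_{n+1}-v_{n+1}=r_{n+1}-r^*$, we get

$$\begin{aligned}E_{n+1}-E_n+d_n^2&\le-2\tau_n\langle r_n,u_{n+1}\rangle+2\tau_n\langle s_n,v_{n+1}\rangle\\&=2\tau_n\langle u_{n+1}-u_n,u_{n+1}\rangle-2\tau_n\langle s_n,r_{n+1}-r^*\rangle .\end{aligned}$$

Here

$$2\langle u_{n+1}-u_n,u_{n+1}\rangle\le U_{n+1}-U_n+L\|x_{n+1}-x_n\|^2$$

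and

$$2\langle s_n,r_{n+1}-r^*\rangle=g_{n+1}-\|s_n-r_{n+1}\|^2+\|s_n-r^*\|^2\ge g_{n+1}-L\|y_{n+1}-y_n\|^2 .$$

Because $L\tau_n\le2$, we conclude that

$$E_{n+1}\le E_n+\tau_n(U_{n+1}-U_n)-\tau_ng_{n+1}+d_n^2. \tag{13}$$

Next, for any $z=(x,y)$, Young's inequality gives

$$\|By\|^2\ge(1-\theta/2)\|Ax\|^2-(2/\theta)\|Ax-By\|^2.$$

Thus $(2-\theta/2)\|Ax\|^2\le L\|z\|^2+(2/\theta)\|Ax-By\|^2$. Since $2-\theta\le(1-\theta/4)(2-\theta/2)$, we obtain

$$\|z\|^2-\beta'\|Ax\|^2+\frac{2}{\theta L}\|Ax-By\|^2\ge\frac\theta4\|z\|^2\qquad\text{whenever } L\beta'\le2-\theta. \tag{14}$$

*Step 4: a Lyapunov sequence.* Let $W_n=E_n-\beta_nU_n+\frac12t_ng_n$. Applying (14) to $z_n-z^*$, we see that $W_n\ge\theta E_n/4$ for large $n$. By (10) and (13),

$$W_{n+1}-W_n\le-\frac{\tau_n}2g_{n+1}-\frac{\theta t_n}{2\tau_n}d_n^2+\Delta_n,$$

where

$$\Delta_n=d_n^2+(\tau_n-\beta_n)(U_{n+1}-U_n)+(\beta_n-\beta_{n+1})U_{n+1}.$$

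The sequences $\{\tau_n\}$ and $\{\beta_n\}$ are bounded. Also $|U_{n+1}-U_n|\le2Ld_n\sqrt{E_n}+Ld_n^2$ and $U_{n+1}\le2L(E_n+d_n^2)$. So (12) yields

$$\Delta_n\le K\bigl(|e_n|+\sqrt{g_{n+1}}\bigr)d_n\sqrt{E_n}+K\bigl(1+\sqrt{E_n}\bigr)d_n^2+K|b_{n+1}-b_n|E_n .$$

The first term on the right is at most

$$\frac{\theta t_n}{4\tau_n}d_n^2+\frac{2K^2\tau_n}{\theta t_n}\bigl(e_n^2+g_{n+1}\bigr)E_n .$$

By (11), for large $n$ we have $2K^2E_n/(\theta t_n)\le1/4$ and $K(1+\sqrt{E_n})\le\theta t_n/(4\tau_n)$. Hence, with a larger $K$,

$$W_{n+1}\le(1+\gamma_n)W_n-\frac{\tau_n}{4}g_{n+1},\qquad \gamma_n=K\Bigl(\frac{\tau_ne_n^2}{t_n}+|b_{n+1}-b_n|\Bigr).$$

By (9), $\sum\gamma_n<\infty$. Lemma 2.2 shows that $\{W_n\}$ converges and $\sum\tau_ng_{n+1}<\infty$. In particular, $\{z_n\}$ is bounded.

*Step 5: conclusion.* By (10), $(t_n-t_N)g_n\le\sum_{k\ge N}\tau_kg_{k+1}$ for large $N$ and $n>N$. Thus $t_ng_n\to0$, which is the stated rate. The set $C\times Q$ is weakly closed and the residual norm is weakly lower semicontinuous, so $\omega_w(z_n)\subseteq S_0$.

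Let $\Phi(z)=\|z\|^2-\beta\|Ax\|^2$. This form does not depend on $z^*$, and $\Phi(z_n-z^*)=W_n+o(1)$ converges for each $z^*\in S_0$. Any $z',z''\in S_0$ have the same residual, so (14) gives $\Phi(z'-z'')\ge\frac\theta4\|z'-z''\|^2$. Lemma 2.3 completes the proof. □

**Corollary 3.3** *Let the SEP be consistent and let (5) hold. If $\{\rho_n\}$ is nonincreasing or satisfies (6), then Algorithm 3.1 converges weakly to a solution, and $\|Ax_n-By_n\|=o(T_n^{-1/2})$.*

*Proof* Condition (8) holds for every $L$. In the first case take $b_n=\rho_n$. In the second take $b_n=0$ and use Lemma 2.4. □

*Remark 3.4* The norm-free choice $\rho_n=1/\log(n+2)$ gives $\|r_n\|=o(\sqrt{\log n/n})$ on consistent problems. By contrast, no sequence satisfying (2) guarantees even $\|r_n\|=O(n^{-1/4})$.

To see this, take $C=H_1=H_3=L^2(0,1)$ and $B=0$, and let $A$ be multiplication by $a\sqrt t$, where $0<a^2\sup\rho_n\le\delta/2$. For small $x_0$ we have $r_n=A\prod_{k<n}(I-\rho_kA^2/\delta)x_0$. The norm of this operator is at least $\sup_{0<t<1}a\sqrt t\,e^{-2a^2tT_n/\delta}$, which is of order $T_n^{-1/2}$. Under (2), $T_n=o(\sqrt n)$. The uniform boundedness principle then gives a small $x_0$ with $\sup n^{1/4}\|r_n\|=\infty$.

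*Remark 3.5* The proof of Theorem 3.2 also applies with $D_n=D_*=\delta$. Thus, if $S_0\ne\emptyset$, the iteration (3) converges weakly for every positive nonsummable sequence $\{\tau_n\}$ of bounded variation with $L\lim\tau_n<2$. The constant $2$ cannot be increased, as the case $C=H_1=H_3=\mathbb R$, $A=I$, $B=0$ shows.

## 4 The relaxed alternating iterative algorithm

We turn to the setting of [14] and [18, Section 5]. Let

$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\},$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous convex functions whose subdifferentials are bounded on bounded sets. Such functions are weakly lower semicontinuous, and they are Lipschitz on bounded sets.

**Algorithm 4.1** ([18, Algorithm 5.2]) Fix $\delta>0$, a positive sequence $\{\rho_n\}$ and $z_0$. At step $n$, pick $c_n'\in\partial c(x_n)$ and $q_n'\in\partial q(y_n)$, and let

$$C_n=\{x:c(x_n)+\langle c_n',x-x_n\rangle\le0\},\qquad Q_n=\{y:q(y_n)+\langle q_n',y-y_n\rangle\le0\}.$$

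With $e_n=(I-P_{C_n})x_n$ and $f_n=(I-P_{Q_n})y_n$, put

$$\begin{cases}x_{n+1}=x_n-\tau_n(e_n+A^*r_n),\\ y_{n+1}=y_n-\tau_n(f_n-B^*s_n),\end{cases}\qquad \tau_n=\frac{\rho_n}{\max\{\|e_n+A^*r_n\|,\|f_n-B^*r_n\|,\delta\}}. \tag{15}$$

**Theorem 4.2** *Let $c$ and $q$ be as above and let the SEP be consistent. If (7) holds, then Algorithm 4.1 converges weakly to a solution.*

*Proof* Fix $z^*=(x^*,y^*)\in S$. Let $E_n=\|z_n-z^*\|^2$ and $G_n=(\|e_n\|^2+\|f_n\|^2+\|r_n\|^2)^{1/2}$. Since $\tau_n\le\rho_n/\delta\to0$ and $s_n=r_n+A(x_{n+1}-x_n)$, we have $d_n\le K\tau_nG_n$.

We expand the square and apply Lemma 2.1, using $x^*\in C_n$, $y^*\in Q_n$ and $Ax^*=By^*$. This gives

$$\begin{aligned}E_{n+1}&\le E_n-2\tau_nG_n^2+2\tau_n\langle A(x_{n+1}-x_n),B(y_n-y^*)\rangle+d_n^2\\&\le E_n-2\tau_nG_n^2+K\tau_n^2G_n\sqrt{E_n}+K\tau_n^2G_n^2 .\end{aligned}$$

Now $K\tau_n^2G_n\sqrt{E_n}\le\frac12\tau_nG_n^2+\frac12K^2\tau_n^3E_n$. Hence, for large $n$,

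$$E_{n+1}\le(1+K^2\tau_n^3)E_n-\tau_nG_n^2 .$$

By Lemma 2.2, $\{E_n\}$ converges and $\sum\tau_nG_n^2<\infty$. Since $G_n\le K\sqrt{E_n}$, the denominators in (15) are bounded, and so $\sum\tau_n=\infty$.

Put $F_n=\max\{c(x_n),0\}+\max\{q(y_n),0\}+\|r_n\|$. The definitions of $C_n$ and $Q_n$ give $c(x_n)\le\langle c_n',e_n\rangle$ and $q(y_n)\le\langle q_n',f_n\rangle$. Thus $F_n\le KG_n$, and $\liminf F_n=0$.

The Lipschitz property gives $|F_{n+1}-F_n|\le K\tau_nG_n$. Therefore $|F_{n+1}^2-F_n^2|\le K\tau_nG_n^2$, which is summable. So $F_n\to0$, and weak lower semicontinuity yields $\omega_w(z_n)\subseteq S$. Now apply Lemma 2.3 with $\Phi=\|\cdot\|^2$. □

*Remark 4.3* If $c$ and $q$ are the distance functions of $C$ and $Q$, then $P_{C_n}x_n=P_Cx_n$ and $P_{Q_n}y_n=P_Qy_n$. So (7) can also replace (2) in [18, Theorem 4.2].

## 5 Necessity of the stepsize conditions

Fix $\delta>0$. We call a positive sequence *universal* for an algorithm if the iterates converge weakly to a solution for every consistent problem to which the algorithm applies, every starting point, and every choice of subgradients.

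**Theorem 5.1** *Let $\{\rho_n\}$ be a positive sequence.*

(i) *If it is nonincreasing, then it is universal for Algorithm 3.1 if and only if (5) holds.*

(ii) *All its rearrangements are universal for Algorithm 3.1 if and only if (5) and (6) hold.*

(iii) *All its rearrangements are universal for Algorithm 4.1 if and only if (7) holds.*

The main part of the necessity is the following result.

**Theorem 5.2** *Let $\{\rho_n\}$ be a positive null sequence.*

(I) *If $\sum(\rho_n^*)^2/n=\infty$, then there are a rearrangement, a consistent SEP in separable Hilbert spaces and a starting point for which Algorithm 3.1 gives $\|x_n\|\to\infty$.*

(II) *If $\sum\rho_n^3=\infty$, then the same is true of Algorithm 4.1, with $c$ Lipschitz, $q$ constant and suitable subgradients.*

*Proof of Theorem 5.1, given Theorem 5.2* Sufficiency follows from Corollary 3.3 and Theorem 4.2. In view of Theorem 5.2, it remains to show that (5) is necessary.

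Take all spaces and both sets equal to $\mathbb R$, with $c=q\equiv-1$, $Ax=ax$, $a>0$, and $B=0$. Solutions have $x=0$, and both algorithms become $x_{n+1}=F_{\rho_n}(x_n)$, where

$$F_\rho(x)=x-\frac{\rho a^2x}{\max\{a^2|x|,\delta\}}.$$

If $\sum\rho_n<\infty$ and $x_0>\sum\rho_n$, then $x_n\not\to0$.

Suppose that $\rho_n\not\to0$. Choose $a$ so that $a^2\rho_n\ge3\delta$ infinitely often and $a^2\rho_n\ne\delta$ for all $n$. Each $F_{\rho_n}$ is then finite-to-one, so some $x_0\ne0$ is not sent to $0$ by any finite composition of these maps.

Arrange the terms in rounds. In each round, take the first unused term, and then take unused terms with $a^2\rho\ge3\delta$ for as long as $a^2|x|\le\delta$. Each of the latter at least doubles $|x|$. So every round ends, with $a^2|x|>\delta$, and $x_n\not\to0$. For a nonincreasing sequence all terms satisfy $a^2\rho_n\ge3\delta$, and the original order can be kept. □

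The rest of the paper proves Theorem 5.2. Cases (I) and (II) share one construction. The iterates will follow a fixed curve, with large stepsizes while one component of the curve grows and very small ones while it shrinks. Auxiliary symbols from Sections 3 and 4 are reassigned below.

Choose $\mu>0$ with $\mu^2\rho_1^*/\delta\le1/4$, and form the two lists

$$a_i=\mu^2\rho_{2i-1}^*/\delta,\qquad \tilde a_i=\mu^2\rho_{2i}^*/\delta\qquad(i\ge1).$$

By monotonicity, $\sum a_i^2/i=\infty$ in case (I), $\sum a_i^3=\infty$ in case (II), and $\sum\tilde a_i=\infty$ in both cases.

### 5.1 The curve

Let $U(s)=1/(1-s^2)$. Let $\chi$ be the positive multiple of $e^{-U}$ on $(-1,1)$, extended by zero, that has norm one in $L^2(\mathbb R)$. Then $\gamma(\sigma)=\chi(\cdot-\sigma)$ is a smooth curve of unit vectors, and each of its derivatives has constant norm. Put

$$k(d)=\langle\gamma(\sigma),\gamma(\sigma+d)\rangle=\int\chi(s+d/2)\chi(s-d/2)\,ds\ge0.$$

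Since $U''\ge2$, for $d\ge0$ we have

$$\begin{aligned}\langle\gamma'(\sigma),\gamma(\sigma+d)\rangle=-k'(d)&=\frac12\int\bigl[U'(s+\tfrac d2)-U'(s-\tfrac d2)\bigr]\chi(s+\tfrac d2)\chi(s-\tfrac d2)\,ds\\&\ge d\,k(d).\end{aligned} \tag{16}$$

In particular, $\|\gamma'\|^2=-k''(0)\ge1$.

On $\mathcal H=L^2(\mathbb R)\times L^2(\mathbb R)$, let $P$ be the orthogonal projection onto the second factor, and let $M=I+P$. For $\sigma\ge0$, our curve has the form

$$\Xi=R\,\Gamma,\qquad \Gamma=(f\gamma,\ g\gamma),\qquad f=\sqrt{1-2g^2},\qquad R'=\lambda R,\quad R(0)=1,$$

with scalar functions $g$ and $\lambda$ to be chosen. Note that $\langle M\Gamma,\Gamma\rangle=1$. There is a constant $K_0\ge1$, depending only on $\chi$, such that

$$\|\Xi^{(i)}(s)\|\le K_0R(\sigma)\qquad(i=0,1,2,\ \ |s-\sigma|\le3) \tag{17}$$

whenever $|g|,|g'|,|g''|\le1/10$ and $|\lambda|,|\lambda'|\le1$. Put $d_0=1/(12K_0^2)$.

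Fix a smooth positive $7$-periodic function $g$ with $g'>0$ on $[1,6]$ and $|g|,|g'|,|g''|\le d_0/10$. Fix also a smooth nonzero function $\ell\ge0$, supported in $[3,4]$, with $\ell\le gg'/8$ there.

Let $\kappa$ be the reciprocal of a large integer. **From now on, constants in $O(\cdot)$ depend only on $\chi,g,\ell,\mu$. In particular, they do not depend on $\kappa$.** We take $\kappa$ small enough for the finitely many requirements that arise below.

We define functions $\varepsilon$ and $\lambda_+$ successively on the intervals $I_j=[7j,7j+7]$, and we put $\lambda=\lambda_+-\kappa\varepsilon$. Start with $\varepsilon_0=\kappa$ and $i_0=1$. Given $\varepsilon_j$, $i_j$ and $R(7j)$, define the integer

$$i_{j+1}=i_j\,2^{1/(\kappa^3\varepsilon_j)}\ \text{ in case (I)},\qquad i_{j+1}=i_j+\frac1{\kappa^3\varepsilon_j^2}\ \text{ in case (II)}.$$

Call $I_j$ *active* if $a_{i_{j+1}}\ge\varepsilon_j$ and $\varepsilon_jR(7j)\le1$, and *idle* otherwise.

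- On an active interval, put $\varepsilon\equiv\varepsilon_j$, $\varepsilon_{j+1}=\varepsilon_j$ and $\lambda_+=\varepsilon_j\ell(\cdot-7j)$.
- On an idle interval, put $\lambda_+=0$ and $\varepsilon_{j+1}=\varepsilon_j/2$. Let $\varepsilon$ decrease smoothly from $\varepsilon_j$ to $\varepsilon_{j+1}$, being constant near the endpoints and satisfying $|\varepsilon'|\le\varepsilon$.

Then $\lambda$ and $\lambda'$ are $O(\varepsilon)$, and $\varepsilon\le\kappa$, so (17) holds. Since $\gamma'\perp\gamma$, we have $\|\Xi'\|^2\ge R^2\|\gamma'\|^2/2$ and $\|P\Xi'\|^2\le5(d_0/10)^2R^2\|\gamma'\|^2$. Thus

$$\|\Xi'\|^2\ge R^2/2,\qquad \alpha:=\|P\Xi'\|^2/\|\Xi'\|^2\le1/100. \tag{18}$$

Finally, define $\eta$ and the height $h$ by

$$\eta=\kappa^2\varepsilon,\qquad h'=-h/\eta,\qquad h(0)=\eta(0)^2=\kappa^6 .$$

**Lemma 5.3** *Infinitely many intervals are active, and $R(\sigma)\to\infty$. Moreover, $\varepsilon R=O(1)$ and $h\le\eta^2R$.*

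*Proof* Across an active interval, $\log R$ increases by $\varepsilon_j(\int\ell-7\kappa)\ge\frac12\varepsilon_j\int\ell$. Across an idle interval, it decreases by at most $7\kappa\varepsilon_j$. The sum of $\varepsilon_j$ over the idle intervals is at most $2\kappa$. So the first two assertions follow once we show that $\sum\varepsilon_j=\infty$.

Suppose that $\sum\varepsilon_j<\infty$. Then $R$ is bounded, infinitely many intervals are idle, and $\varepsilon_jR(7j)\le1$ for large $j$. So every sufficiently late idle interval satisfies $a_{i_{j+1}}<\varepsilon_j=2\varepsilon_{j+1}$. The inequality $a_{i_j}<2\varepsilon_j$ persists across active intervals, and hence holds for all large $j$. In cases (I) and (II), respectively, this gives

$$\sum_{i_j<i\le i_{j+1}}\frac{a_i^2}{i}\le4\varepsilon_j^2\log\frac{i_{j+1}}{i_j}\le\frac{4\varepsilon_j}{\kappa^3},\qquad \sum_{i_j<i\le i_{j+1}}a_i^3\le\frac{8\varepsilon_j}{\kappa^3}.$$

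Summing over $j$ contradicts the hypothesis.

The function $\varepsilon R$ is nonincreasing on idle intervals and is at most $e^7$ on active ones. The function $h/(\eta^2R)$ equals $1$ at $0$, and its logarithmic derivative is at most $3-1/\eta<0$. □

The next lemma supplies supporting hyperplanes for the curve $(\Xi,h)$.

**Lemma 5.4** *For each fixed $K$, the following holds if $\kappa$ is small enough. Let $\sigma\ge0$, $\theta\in[0,1]$ and $N\in\mathcal H$. With functions evaluated at $\sigma$ unless indicated, assume that*

$$\theta gg'\ge\lambda_+,\qquad \|N-(M-\theta P)\Xi'\|\le K\eta R,\qquad N\perp\Xi(s)\ \text{ for } s\ge\sigma+3. \tag{19}$$

*Then $\langle N,\Xi'\rangle>0$, and the affine function*

$$\Lambda(\xi)=h\Bigl(1-\frac{\langle N,\xi-\Xi\rangle}{\eta\langle N,\Xi'\rangle}\Bigr) \tag{20}$$

*satisfies $\Lambda(0)\le0$, $\|\nabla\Lambda\|\le1$, and $\Lambda(\Xi(s))\le h(s)$ for all $s\ge0$.*

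*Proof* Put $m=\langle N,\Xi'\rangle$. By (17)–(19),

$$\|N\|\le3K_0R,\qquad R^2/4\le m\le3K_0^2R^2.$$

Hence $\|\nabla\Lambda\|\le12K_0h/(\eta R)\le12K_0\eta\le1$.

Differentiating $\langle M\Gamma,\Gamma\rangle=1$ and $\langle P\Gamma,\Gamma\rangle=g^2$, we find

$$-\langle(M-\theta P)\Xi',\Xi\rangle=R^2\bigl[\theta gg'-\lambda(1-\theta g^2)\bigr]\ge\kappa\varepsilon R^2/2 .$$

As $\eta=\kappa^2\varepsilon$, for small $\kappa$ it follows that

$$-\langle N,\Xi\rangle\ge\kappa\varepsilon R^2/4\ge\eta m+KK_0\eta R^2. \tag{21}$$

In particular, $\Lambda(0)\le0$.

For $d\ge-\sigma$, put

$$\varphi(d)=\frac{\langle N,\Xi(\sigma+d)-\Xi\rangle}{m},\qquad \psi(d)=\eta\Bigl(\frac{h(\sigma+d)}{h}-1\Bigr)>-\eta .$$

We must show that $\varphi+\psi\ge0$. This sum and its derivative vanish at $0$. Also $\varphi'(0)=1$, and $|\varphi''|\le1/d_0$ for $|d|\le1$. We consider four ranges of $d$.

(a) *$-1\le d\le2\eta$.* The function $\eta$ varies by a factor at most $e$ over a unit distance, so $h(\sigma+d)\ge e^{-2e}h$. From $h''=h(1+\eta')/\eta^2$ we see that $\psi''(d)$ is at least a positive absolute constant times $1/\eta$. Thus $\varphi+\psi$ is convex on this range, and hence nonnegative.

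(b) *$d\le-1$.* Here $\|\Xi(\sigma+d)\|\le e^{|d|}R$, so $|\varphi(d)|\le24K_0e^{|d|}$. On the other hand,

$$\psi(d)\ge\eta\bigl(e^{1/(e\eta)+|d|-1}-1\bigr)\ge24K_0e^{|d|}$$

for small $\kappa$.

(c) *$2\eta\le d\le d_0$.* Here $\varphi(d)\ge d-d^2/(2d_0)\ge d/2\ge\eta$.

(d) *$d\ge d_0$.* Put $s=\sigma+d$. Then $\langle(M-\theta P)\Xi',\Xi(s)\rangle/(R\,R(s))$ equals

$$\bigl[(f'+\lambda f)f(s)+(2-\theta)(g'+\lambda g)g(s)\bigr]k(d)-\bigl[f\,f(s)+(2-\theta)g\,g(s)\bigr]k'(d).$$

The first bracket is at least $-7(d_0/10)^2-|\lambda|\ge-d_0/2$, and the second is at least $1/2$. So the expression is nonnegative by (16). Thus $\langle N,\Xi(s)\rangle\ge-KK_0\eta R^2$ if $d\le3$. If $d\ge3$, this inner product is zero by (19). In both cases (21) gives $\varphi(d)\ge\eta$. □

### 5.2 The motion along the curve

Define a speed $\nu$ and a velocity $V=\nu\,\Xi'$ by

$$\nu=\frac{h^2}{\eta\langle M\Xi',\Xi'\rangle}\ \text{ in case (I)},\qquad \nu=\frac{\eta\langle M\Xi',\Xi'\rangle}{\mu^2\|M\Xi'\|^2}\ \text{ in case (II)}.$$

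In case (I), $\nu\le2\eta^3$ and $\nu'/\nu=O(1/\eta)$. In case (II), $\nu/\eta$ lies between positive constants and $\nu'/\nu=O(1)$. This gives the following property for $0<t\le1$.

**(S)** On $[\sigma,\sigma+2t\nu(\sigma)]$, the functions $\eta$, $R$ and $\nu$ change by a factor $1+O(t\eta)$. In case (I), so does $h$. The vectors $\Xi'$ and $V$ change by $O(t\eta)$ times their norms.

We construct positions $0=\sigma_0<\sigma_1<\cdots$ and steps $t_n\in(0,1/4]$. We write $\xi_n=\Xi(\sigma_n)$, and $\eta_n,h_n,\nu_n,V_n$ for the values at $\sigma_n$. Given $\sigma_n$, choose $t_n$ by the first applicable rule.

- **(R1)** If $n$ is the first index with $\sigma_n\ge7j+2$ for some $j$, take the first unused $\tilde a_i$.
- **(R2)** If $\sigma_n\in[7j+2,7j+5)$ and $I_j$ is active, take the first unused $a_i$.
- **(R3)** Take the first unused $\tilde a_i$ that is at most $\eta_n$.

Start with $u_0=PV_0$ and $p_0=1$. For a number $w_n\in[1/2,2]$, to be chosen below, put

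$$\begin{aligned}&\sigma_{n+1}=\sigma_n+t_nw_n\nu_n,&&v_n=(\xi_{n+1}-\xi_n)/t_n,\qquad N_n=u_n+v_n,\\&u_{n+1}=(1-t_n)(u_n+t_nPv_n),\qquad&&p_{n+1}=(1-t_n)(p_n+t_nw_n).\end{aligned} \tag{22}$$

Then $Pu_n=u_n$ and $0\le p_n\le2$. Also $\sigma_{n+1}-\sigma_n=O(t_n\eta_n)$, so this increment is at most $1/8$.

**Lemma 5.5** *For any choice of the $w_n\in[1/2,2]$, every step taken by (R2) in $I_j$ is at least $\varepsilon_j$. Moreover, $\sigma_n\to\infty$, and each term of both lists is used exactly once.*

*Proof* We first show that, on an active interval,

$$(i_{j+1}-i_j)\,\varepsilon_j\min_{I_j}\nu\ge6. \tag{23}$$

In case (II), the left side is at least a positive constant times $1/\kappa$. In case (I), put $Y_j=\sum_{k\le j}1/\varepsilon_k\ge1$. On $I_j$ we have

$$\frac hR\ge\kappa^6\exp\Bigl(-\int_0^{7j+7}(1+1/\eta)\Bigr)\ge\kappa^6e^{-28Y_j/\kappa^2},\qquad \varepsilon_j\nu\ge\frac{h^2}{2K_0^2\kappa^2R^2}.$$

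Also $i_{j+1}-i_j\ge i_{j+1}/2=\frac12\,2^{Y_j/\kappa^3}$. So the left side of (23) is at least

$$\frac{\kappa^{10}}{4K_0^2}\exp\bigl((\kappa^{-3}\log2-56\kappa^{-2})Y_j\bigr).$$

In both cases (23) holds for all active $I_j$ once $\kappa$ is small.

Suppose inductively that at most $i_j$ terms $a_i$ have been used before an active interval $I_j$. The next $i_{j+1}-i_j$ terms are at least $a_{i_{j+1}}\ge\varepsilon_j$. By (23), they suffice to cross $[7j+2,7j+5)$. This continues the induction and proves the first assertion.

Suppose that $\{\sigma_n\}$ is bounded. Then $\inf\nu_n>0$, so $\sum t_n<\infty$. Rules (R1) and (R2) apply only finitely often, so every $\tilde a_i$ below the positive number $\inf\eta_n$ is eventually used, because of (R3). This contradicts $\sum\tilde a_i=\infty$. Hence $\sigma_n\to\infty$. By Lemma 5.3, both (R1) and (R2) then apply infinitely often, and they exhaust the two lists. □

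Put $\bar\sigma_n=\sigma_{n+1}$ in case (I) and $\bar\sigma_n=\sigma_n$ in case (II). In case (I), let $b_n=h_n+(h_{n+1}-h_n)/t_n$. By (S), $b_n=h_n(1+O(\eta_n))>0$.

**Lemma 5.6** *The numbers $w_n$ can be chosen so that, for all $n$,*

$$\begin{aligned}\eta_{n+1}\langle N_n,\Xi'(\sigma_{n+1})\rangle&=b_nh_{n+1}&&\text{in case (I)},\\ \eta_n\langle N_n,\Xi'(\sigma_n)\rangle&=\mu^2\|N_n\|^2&&\text{in case (II)}.\end{aligned} \tag{24}$$

*With this choice, $N=N_n/(w_n\nu_n)$ satisfies (19) at $\bar\sigma_n$ for some $\theta\in[0,1]$, with a constant $K$ independent of $n$ and $\kappa$.*

*Proof* *Step 1: an estimate valid for all choices of $w_n$.* By (S), $v_n=w_nV_n+O(\eta_n\|V_n\|)$. Let $e_n=\|u_n-p_nPV_n\|$. Then $e_0=0$, and (22) and (S) give

$$e_{n+1}\le(1-t_n)e_n+O(t_n\eta_n\|V_n\|).$$

By (S), Lemma 2.5 applies with $\zeta_n=\eta_n\|V_n\|$. Hence

$$N_n=w_nV_n+p_nPV_n+O(\eta_n\|V_n\|), \tag{25}$$

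uniformly in $w_0,\dots,w_n\in[1/2,2]$.

*Step 2: the choice of $w_n$.* With $\alpha=\alpha(\sigma_n)$ from (18), define

$$\Psi(w,p)=w+\alpha p\ \text{ in case (I)},\qquad \Psi(w,p)=\frac{w^2+2\alpha wp+\alpha p^2}{w+\alpha p}\ \text{ in case (II)}.$$

Divide (24) by $\eta_n\nu_n\|\Xi'(\sigma_n)\|^2$ in case (I), and by the positive number $\mu^2\nu_n\langle N_n,\Xi'(\sigma_n)\rangle$ in case (II). By (25), (S) and the definition of $\nu$, the equation takes the form

$$\Psi(w_n,p_n)-\Psi(1,1)=\mathcal E_n(w_n),$$

where $\mathcal E_n$ is continuous on $[1/2,2]$ and is $O(\eta_n)$.

On $[1/2,2]\times[0,2]$ we have $\Psi_w\ge1/2$ and $0\le\Psi_p\le1/10$. This is clear in case (I). In case (II) it follows from $\alpha\le1/100$ and

$$\Psi_w=1-\alpha(1-\alpha)x^2,\qquad \Psi_p=\alpha+\alpha(1-\alpha)(2x-\alpha x^2),\qquad x=\frac{p}{w+\alpha p}\in[0,4].$$

So $\Psi(w,p_n)-\Psi(1,1)$ is at most $-3/20$ at $w=1/2$ and at least $2/5$ at $w=2$. The intermediate value theorem gives a solution $w_n$ of (24). The mean value theorem then gives

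$$w_n=1+\beta_n(1-p_n)+O(\eta_n)\qquad\text{for some }\beta_n\in[0,1]. \tag{26}$$

*Step 3: the direction of $N_n$.* Substituting (26) in (22), we obtain

$$1-p_{n+1}=(1-t_n)(1-\beta_nt_n)(1-p_n)+t_n^2+O(t_n\eta_n).$$

Define $\omega_0=0$ and

$$\omega_{n+1}=(1-t_n)(1-\beta_nt_n)\omega_n+\begin{cases}t_n^2&\text{under (R1) or (R2)},\\0&\text{under (R3)}.\end{cases}$$

Then $0\le\omega_n\le1/4$. Under (R3) we have $t_n^2\le t_n\eta_n$. So Lemma 2.5, with $\zeta_n=\eta_n$, yields $1-p_n=\omega_n+O(\eta_n)$.

Put $\theta_n=(1+\beta_n)\omega_n/w_n\in[\omega_n/2,1]$. By (26), $1-p_n/w_n=\theta_n+O(\eta_n)$. Now (25) and (S) give

$$\frac{N_n}{w_n\nu_n}=(M-\theta_nP)\Xi'(\bar\sigma_n)+O\bigl(\eta(\bar\sigma_n)R(\bar\sigma_n)\bigr). \tag{27}$$

This is the second condition in (19). The third holds because both components of $N_n$ are supported in $(-\infty,\sigma_{n+1}+1]$.

*Step 4: the first condition in (19).* Let $J_n=\{k<n:\sigma_k\ge\sigma_n-1/2\}$. If $\sigma_n\ge1/2$, the steps in $J_n$ cover a distance at least $3/8$, and step $k$ covers $O(t_k\eta_n)$. Hence

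$$\prod_{k\in J_n}(1-t_k)\le\Bigl(\sum_{k\in J_n}t_k\Bigr)^{-1}=O(\eta_n). \tag{28}$$

Write $\bar\sigma_n=7j+s$ with $0\le s<7$. There are three possibilities.

If $s\notin[1,6]$, all steps in $J_n$ follow (R3). So $\omega_n=O(\eta_n)$ by (28); when $\sigma_n<1/2$ we simply have $\omega_n=0$. Thus (27) remains true with $\theta_n$ replaced by $0$. Since $\lambda_+(\bar\sigma_n)=0$, we may take $\theta=0$.

If $s\in[1,6]$ and $\lambda_+(\bar\sigma_n)=0$, we may take $\theta=\theta_n$, because $gg'>0$ there.

If $\lambda_+(\bar\sigma_n)>0$, then $I_j$ is active and $s\in[3,4]$. All steps in $J_n$ follow (R2), so $t_k\ge\varepsilon_j$ by Lemma 5.5. For these steps, $\omega_{k+1}\ge(1-2t_k)\omega_k+t_k\varepsilon_j$, that is,

$$\varepsilon_j/2-\omega_{k+1}\le(1-2t_k)(\varepsilon_j/2-\omega_k).$$

By (28), $\omega_n\ge\varepsilon_j/4$, and so $\theta_n\ge\varepsilon_j/8$. Since $\ell\le gg'/8$ on $[3,4]$, we may take $\theta=\theta_n$. □

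### 5.3 Proof of Theorem 5.2

By Lemma 5.5, $\{\delta t_n/\mu^2\}$ is a rearrangement of $\{\rho_n\}$. We use it as the parameter sequence.

Let $\Lambda_n$ be the function (20) formed with $N_n$ at $\bar\sigma_n$. Positive scaling of $N$ does not change (20), so Lemmas 5.4 and 5.6 apply to it. Therefore

$$c=\sup_n\Lambda_n$$

is a finite, convex and Lipschitz function on $\mathcal H$, and

$$c(0)\le0,\qquad c(\Xi(\bar\sigma_n))=\Lambda_n(\Xi(\bar\sigma_n))=h(\bar\sigma_n).$$

In both cases let $Q=H_2=\mathcal H$ and $y_n=P\xi_n-u_n$. By (22),

$$y_{n+1}=y_n+t_n(P\xi_{n+1}-y_n). \tag{29}$$

By Step 1 of the proof of Lemma 5.6 and by Lemma 5.3, the norms $\|u_n\|$ and $\|v_n\|$ are $O(\eta_nR(\sigma_n))=O(\kappa^2)$. Also $h_n\le\kappa^6$. For small $\kappa$ we thus have

$$\mu^2(\|u_n\|+\|v_n\|+h_n)\le\delta. \tag{30}$$

*Case (I).* Let $H_1=H_3=\mathcal H\times\mathbb R$, and put

$$C=\{(\xi,t):t\ge c(\xi)\},\qquad A(\xi,t)=\mu(P\xi,t),\qquad By=\mu(y,0).$$

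The origin solves this SEP. Let $x_n=(\xi_n,h_n)\in C$. Then $A^*(Ax_n-By_n)=\mu^2(u_n,h_n)$ and $B^*(Ax_n-By_n)=\mu^2u_n$. By (30), the rule (4) gives $\tau_n=t_n/\mu^2$, so (29) is the second line of (3).

By (24), $\nabla\Lambda_n=-N_n/b_n$. The point $\hat x_n=x_n-\tau_nA^*(Ax_n-By_n)$ therefore satisfies

$$x_{n+1}-\hat x_n=t_n(N_n,b_n)=t_nb_n(-\nabla\Lambda_n,1).$$

For every $(\xi,t)\in C$ it follows that

$$\langle x_{n+1}-\hat x_n,(\xi,t)-x_{n+1}\rangle=t_nb_n\bigl(t-\Lambda_n(\xi)\bigr)\ge0.$$

By Lemma 2.1, $x_{n+1}=P_C\hat x_n$. So $\{(x_n,y_n)\}$ is generated by Algorithm 3.1.

*Case (II).* Let $H_1=H_3=\mathcal H$, $C=\{c\le0\}$, $q\equiv-1$, $A=\mu P$ and $B=\mu I$. The origin is again a solution. Let $x_n=\xi_n$, and select the subgradient $\nabla\Lambda_n\in\partial c(x_n)$. Then $C_n=\{\Lambda_n\le0\}$ and $Q_n=\mathcal H$. By (20) and (24),

$$(I-P_{C_n})x_n=\frac{h_n\nabla\Lambda_n}{\|\nabla\Lambda_n\|^2}=-\mu^2N_n.$$

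Hence $(I-P_{C_n})x_n+A^*(Ax_n-By_n)=-\mu^2v_n$, while $B^*(Ax_n-By_n)=\mu^2u_n$. By (30), the stepsize in (15) is $\tau_n=t_n/\mu^2$. The two updates in (15) are then $x_{n+1}=x_n+t_nv_n$ and (29). So $\{(x_n,y_n)\}$ is generated by Algorithm 4.1.

In both cases, Lemmas 5.3 and 5.5 give $\|x_n\|\ge\|\xi_n\|\ge R(\sigma_n)/\sqrt2\to\infty$. □

*Remark 5.7* Theorem 5.1 does not characterize universality of a nonmonotone sequence in one prescribed order. For that situation Theorem 3.2 gives only a sufficient condition. We also leave open the exact condition for nonincreasing sequences in Algorithm 4.1, and we do not claim that (7) is necessary in the special case of Remark 4.3.
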